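# A short proof of the screening property of the sequential profile Lasso for partially linear models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Li, Li, and Tong (2017) showed that, in an ultra-high-dimensional partially linear model, the sequential profile Lasso (SPLasso) collects all relevant predictors within a prescribed number of steps, with probability tending to one. We give a short, self-contained proof under their conditions. These concern the covariance eigenvalues, sparsity, signal size, dimension, smoothness, tails and smoothing weights, and we read the bounds on the weights in absolute value. The proof evaluates one inner product in two ways and uses two elementary probability estimates. Under the same conditions, it shows that $O(\beta_{\min}^{-2})$ steps suffice, where $\beta_{\min}$ is the smallest magnitude of a nonzero coefficient. The screening property of the extended Bayesian information criterion (EBIC) follows in a few lines.

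**KEYWORDS** Sequential profile Lasso; partially linear model; orthogonal matching pursuit; screening property; extended Bayesian information criterion

## 1. Introduction

When predictors far outnumber observations, it is common to discard most of them by a fast rule before fitting a model. Such a rule has the screening property if it keeps every relevant predictor with probability tending to one. For linear models, Fan and Lv (2008) established this property for ranking by marginal correlation, Wang (2009) for forward regression, and Ing and Lai (2011) for the orthogonal greedy algorithm. Cheng, Feng, Li, and Lian (2015) improved the bound on the number of forward regression steps. Luo and Chen (2014) introduced the sequential Lasso, which is closely related to orthogonal matching pursuit (Pati, Rezaiifar, & Krishnaprasad, 1993).

This paper concerns the partially linear model

$$Y=g(U)+\boldsymbol X^{\mathrm T}\boldsymbol\beta+\varepsilon. \tag{1}$$

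Here $U$ is a scalar, $g$ is an unknown function, and $\boldsymbol\beta\in\mathbb R^p$ is sparse. The error $\varepsilon$ has mean zero and variance $\sigma^2$ and is independent of $(U,\boldsymbol X)$. The dimension $p$ may grow exponentially in a power of the sample size $n$.

Liang, Wang, and Tsai (2012) removed $g$ by local linear smoothing and then applied forward regression. Li, Li, and Tong (2017) combined the same smoothing with the sequential Lasso and called the method SPLasso. Recently, Li, Jia, and Song (2027) studied profiled forward regression with measurement error. They assume conditionally sub-Gaussian predictors and adopt a leave-one-out kernel smoother to ease the analysis, so their results do not cover SPLasso.

The main theorem of Li et al. (2017) is the screening property of the SPLasso path. Its proof rests on five lemmas. Two are quoted from Liang et al. (2012) and control the smoothing error and the sparse eigenvalues. The other three bound the residual correlations, derive a subgradient formula from the Karush–Kuhn–Tucker conditions, and analyse that formula by contradiction. A second analysis of the formula then gives the theorem.

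We prove the same theorem under their conditions, as stated in Section 3, without using any of those lemmas. There are three simplifications.

1. We work directly with the selection rule. The inner product of the residual with the error in the fitted values shows that each step lowers the residual sum of squares substantially, as long as a relevant predictor is missing. No subgradient, matrix inverse or distribution theory for a selected model is needed.
2. Crude probability estimates are enough. One moment generating function bounds the smoothing error, for any suitably small weights. Clipping and Hoeffding's inequality bound the sparse eigenvalues.
3. The moment condition on the response bounds the initial mean squared residual. The constant in the step bound therefore need not be tracked, and its order improves.

Several ingredients are known. Summing the decreases in the residual sum of squares is the strategy of Wang (2009), and the reduction to a smoothing bound and an eigenvalue bound follows Liang et al. (2012). Our one-step inequality is a variant of standard inequalities for orthogonal matching pursuit; see Zhang (2011) and Somani, Gupta, Jain, and Netrapalli (2018). A noiseless form appears in displays (3.5)–(3.6) of the preprint of Luo and Chen (2014), and in Lemma A.3 of Li et al. (2017). Truncation is also classical, and Kuchibhotla and Chakrabortty (2018) give refined covariance bounds under such tails. Our contribution is a short and complete route from the original conditions to the theorem.

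Section 2 recalls the procedure, Section 3 states the conditions and theorems, and Section 4 concludes. The proofs are in the Appendices.

## 2. Sequential profile Lasso

Let $(Y_i,\boldsymbol X_i,U_i)$, $1\le i\le n$, be a random sample from (1). Write $\mathcal M_{\mathcal T}=\{j:\beta_j\ne0\}$, $p_0=|\mathcal M_{\mathcal T}|\ge1$ and $\beta_{\min}=\min_{j\in\mathcal M_{\mathcal T}}|\beta_j|$. For vectors in $\mathbb R^n$, put $\langle\boldsymbol x,\boldsymbol y\rangle_n=\boldsymbol x^{\mathrm T}\boldsymbol y/n$ and $\|\boldsymbol x\|_n^2=\langle\boldsymbol x,\boldsymbol x\rangle_n$.

The profile variables $Y_i^*=Y_i-\mathrm E(Y_i|U_i)$ and $\boldsymbol X_i^*=\boldsymbol X_i-\mathrm E(\boldsymbol X_i|U_i)$ satisfy

$$Y_i^*=\boldsymbol X_i^{*\mathrm T}\boldsymbol\beta+\varepsilon_i. \tag{2}$$

They are estimated by

$$\widetilde Y_i=Y_i-\sum_{l=1}^n w_{il}Y_l,\qquad \widetilde X_{ij}=X_{ij}-\sum_{l=1}^n w_{il}X_{lj},$$

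where $w_{il}=w_l(U_i)$ are the local linear weights

$$w_l(u)=\frac{\{S_{n2}(u)-(U_l-u)S_{n1}(u)\}K_h(U_l-u)}{S_{n2}(u)S_{n0}(u)-S_{n1}^2(u)},\qquad S_{nr}(u)=\sum_{i=1}^nK_h(U_i-u)(U_i-u)^r .$$

Here $K_h(\cdot)=K(\cdot/h)/h$ for a kernel $K$, and the bandwidth $h$ may depend on $\mathcal U=(U_1,\ldots,U_n)$. Thus the weights are functions of $\mathcal U$, and $\sum_lw_{il}=1$. Let $\widetilde{\boldsymbol Y}=(\widetilde Y_i)$, and let $\widetilde{\mathbf X}=(\widetilde X_{ij})$ have columns $\widetilde{\boldsymbol x}_1,\ldots,\widetilde{\boldsymbol x}_p$.

SPLasso is motivated by a sequence of Lasso problems in which the predictors already selected go unpenalised. The algorithm of Li et al. (2017) can be written as follows, starting from $\mathcal M_0=\emptyset$.

[S1] Compute the residual $\boldsymbol r_k$ of the least squares regression of $\widetilde{\boldsymbol Y}$ on the columns indexed by $\mathcal M_k$. Put $\widehat\sigma_k^2=\|\boldsymbol r_k\|_n^2$.

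[S2] Form $\mathcal M_{k+1}$ by adding one index $j\notin\mathcal M_k$ that maximises $|\langle\widetilde{\boldsymbol x}_j,\boldsymbol r_k\rangle_n|$.

[S3] Repeat to obtain $\mathcal M_1\subset\cdots\subset\mathcal M_n$. If $p<n$, set $\mathcal M_k=\mathcal M_p$ for $k>p$.

The original algorithm first projects $\widetilde{\boldsymbol x}_j$ off the selected columns, which leaves its inner product with $\boldsymbol r_k$ unchanged. It breaks ties by a Lasso path. Our proof allows any rule for ties.

## 3. Asymptotic properties

We use the conditions of Li et al. (2017). All constants are positive and do not depend on $n$ or $j$, and the laws of $U$ and $\varepsilon$ are fixed.

(C1) The eigenvalues of $\Sigma=\mathrm{cov}(\boldsymbol X_i^*)$ lie strictly between $2\tau_{\min}$ and $\tau_{\max}/2$.

(C2) $\|\boldsymbol\beta\|_\infty\le C_{\boldsymbol\beta}$ and $\beta_{\min}\ge\nu_{\boldsymbol\beta}n^{-\xi_{\min}}$.

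(C3) $\ln p\le\min(\nu n^{\xi},n^{3/10})$ and $p_0\le\nu n^{\xi_0}$, where $\xi+3\xi_0+6\xi_{\min}<1$.

(C4) The functions $\mathrm E(Y|U=u)$ and $\mathrm E(X_j|U=u)$, $1\le j\le p$, have a common Lipschitz constant.

(C5) Let $c_n=n^{-2/5}\ln n$. With probability tending to one,

$$\max_l\sum_i|w_{il}|\le C,\qquad \max_{i,l}|w_{il}|\le Cn^{-4/5},\qquad \max_i\sum_l|w_{il}|\,I(|U_i-U_l|>c_n)\le Cc_n.$$

(C6) The error is normal, and $\mathrm Ee^{t|Y_i^*|}\le C_e$ and $\max_j\mathrm Ee^{t|X_{ij}^*|}\le C_e$ for some constants $t$ and $C_e$.

The original (C6) also bounds third derivatives of cumulant generating functions and certain moments of $Y_i^*$ and $X_{ij}^*$. We do not need those clauses. The original (C5) is printed without absolute values, as is customary for nonnegative weights (see Härdle, Liang, & Gao, 2000). Since local linear weights can be negative, we read it as a bound on magnitudes. We make no claim under a reading in which weights of opposite sign may cancel.

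The proofs use (C5) only through the following consequence: for some constant $C_w$, with probability tending to one,

$$\max_{i,l}|w_{il}|\le C_wn^{-4/5},\qquad \max_i\sum_l|w_{il}|\,|U_i-U_l|\le C_wn^{-1/5}\ln n. \tag{3}$$

Indeed, for bounded $U$, splitting the last sum at $|U_i-U_l|=c_n$ bounds it by $n\cdot Cn^{-4/5}c_n+O(c_n)$. Boundedness is not an extra assumption, because (C5) implies it (Appendix 4).

Let $k_{\min}$ be the first $k$ with $\mathcal M_{\mathcal T}\subset\mathcal M_k$, or $\infty$ if there is none.

**Theorem 3.1:** *Assume (C1)–(C6). Fix $\lambda_0>1$ and put*

$$K_n=\left[\frac{(1+\lambda_0)^2\tau_{\max}^2C_{\boldsymbol\beta}^2\nu}{\tau_{\min}^2\nu_{\boldsymbol\beta}^2}\,n^{\xi_0+2\xi_{\min}}\right]+1,$$

*where $[x]$ is the largest integer below $x$. Then*

$$\Pr(\mathcal M_{\mathcal T}\subset\mathcal M_{K_n})\to1. \tag{4}$$

*Moreover, $\Pr(k_{\min}\le C_0\beta_{\min}^{-2})\to1$ for some constant $C_0$.*

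Assertion (4) is Theorem 3.1 of Li et al. (2017). The second assertion lowers the order of the number of steps from $n^{\xi_0+2\xi_{\min}}$ to $n^{2\xi_{\min}}$.

To choose a model on the path, fix $\eta>0$ and let $\widehat k$ minimise the criterion (Chen & Chen, 2008)

$$\mathrm{EBIC}(\mathcal M_k)=\ln\widehat\sigma_k^2+n^{-1}|\mathcal M_k|(\ln n+2\eta\ln p)$$

over $1\le k\le n$, with $\ln0=-\infty$. The second theorem of Li et al. (2017) follows from the same one-step inequality.

**Theorem 3.2:** *Under (C1)–(C6), $\Pr(\mathcal M_{\mathcal T}\subset\mathcal M_{\widehat k})\to1$.*

## 4. Conclusion and discussion

Under (C1)–(C6), both screening properties of SPLasso come from one fact. While a relevant predictor is missing, each step lowers the mean squared residual by at least a constant multiple of $\beta_{\min}^2$.

Both theorems remain true with (3) in place of (C5), and this widens their scope. Appendix 4 shows that (C5) cannot hold when $U$ has a bounded density. It also shows that (3) does hold for the uniform design, kernel and bandwidth in the simulations of Li et al. (2017).

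## Appendices

In Appendices 1–3 we assume (C1)–(C4), (C6) and (3). Put

$$a=\xi_0+2\xi_{\min},\qquad m=K_n+p_0=O(n^a),\qquad L=\ln(np).$$

Condition (C3) gives

$$a+\xi/3<1/3,\qquad L=O(n^{\min(\xi,\,3/10)}),\qquad \sqrt{L/n}=o(n^{-3a/2}). \tag{A.1}$$

We call $\boldsymbol v\in\mathbb R^p$ *sparse* if it has at most $m$ nonzero entries. In that case $\|\boldsymbol v\|_1\le\sqrt m\,\|\boldsymbol v\|_2$. The index $j=0$ refers to the response, so that $X_{i0}=Y_i$, $X_{i0}^*=Y_i^*$ and $\widetilde X_{i0}=\widetilde Y_i$.

We use Hoeffding's (1963) inequality: an average of $n$ independent variables with values in $[-c,c]$ differs from its mean by more than $x$ with probability at most $2\exp\{-nx^2/(2c^2)\}$.

### Appendix 1. Some lemmas

**Lemma A.1:** *The smoothing error $\delta=\max_{1\le i\le n,\,0\le j\le p}|\widetilde X_{ij}-X_{ij}^*|$ is $o_P(n^{-a/2})$.*

**Proof:** Let $f_j(u)=\mathrm E(X_{ij}|U_i=u)$. Since $\sum_lw_{il}=1$,

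$$\widetilde X_{ij}-X_{ij}^*=\sum_lw_{il}\{f_j(U_i)-f_j(U_l)\}-\sum_lw_{il}X_{lj}^*.$$

By (C4) and (3), the first sum is $O_P(n^{-1/5}\ln n)$ uniformly in $i$ and $j$. This is $o_P(n^{-a/2})$ because $a<1/3$.

For the second sum, let $\theta_{il}=n^{4/5}w_{il}/C_w$ when (3) holds, and $\theta_{il}=0$ otherwise. These are functions of $\mathcal U$ with $|\theta_{il}|\le1$. Given $\mathcal U$, the variables $X_{1j}^*,\ldots,X_{nj}^*$ are independent with mean zero. For $|s|\le t/2$, the inequality $e^x\le1+x+x^2e^{|x|}$ therefore gives

$$\mathrm E\Big\{\exp\Big(s\sum_l\theta_{il}X_{lj}^*\Big)\,\Big|\,\mathcal U\Big\}\le\prod_l\Big\{1+s^2\,\mathrm E\big(X_{lj}^{*2}e^{t|X_{lj}^*|/2}\,\big|\,U_l\big)\Big\}.$$

The right side no longer involves the weights, and its factors are independent. By (C6), its expectation is at most $e^{C_1ns^2}$ with $C_1=8C_e/t^2$. Take $s=\pm\sqrt{L/n}$, which is admissible for large $n$. Markov's inequality and a union bound yield

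$$\Pr\Big(\max_{i,j}\Big|\sum_l\theta_{il}X_{lj}^*\Big|>(C_1+2)\sqrt{nL}\Big)\le2n(p+1)e^{-2L}\to0.$$

So the second sum is uniformly $O_P(n^{-3/10}L^{1/2})$. This is $o_P(n^{-a/2})$, since (A.1) gives $n^aL=n^aL^{1/3}L^{2/3}=O(n^{a+\xi/3+1/5})=o(n^{3/5})$. □

**Lemma A.2:** *With probability tending to one, every sparse $\boldsymbol v$ satisfies*

$$\tfrac32\tau_{\min}\|\boldsymbol v\|_2^2\le\|\widetilde{\mathbf X}\boldsymbol v\|_n^2\le\tau_{\max}\|\boldsymbol v\|_2^2. \tag{A.2}$$

*In particular, $\max_j\|\widetilde{\boldsymbol x}_j\|_n^2\le\tau_{\max}$ on this event.*

**Proof:** For $1\le j\le p$, let $Z_{ij}$ be $X_{ij}^*$ clipped to $[-A,A]$, where $A=t^{-1}\ln n$. Let $\mathbf Z=(Z_{ij})$ have columns $\boldsymbol z_j$, and put $R_{ij}=X_{ij}^*-Z_{ij}$. Since $e^{t|R_{ij}|}\le1+n^{-1}e^{t|X_{ij}^*|}$,

$$\mathrm Ee^{t|R_{ij}|}\le1+C_e/n. \tag{A.3}$$

By independence over $i$ and Markov's inequality,

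$$\Pr\Big(\max_j\sum_i|R_{ij}|>L/t\Big)\le pe^{C_e-L}\to0.$$

The Euclidean norm is at most the $\ell_1$ norm, and $L/\sqrt n=O(n^{-1/5})$. Together with Lemma A.1, this gives

$$\max_j\|\widetilde{\boldsymbol x}_j-\boldsymbol z_j\|_n\le\delta+O_P(n^{-1/5})=o_P(n^{-a/2}). \tag{A.4}$$

Inequality (A.3) also gives $\mathrm ER_{ij}^2\le2C_e/(t^2n)$. By the Cauchy–Schwarz inequality, $\mathrm E(Z_{ij}Z_{ij'})=\Sigma_{jj'}+O(n^{-1/2})$ uniformly in $j$ and $j'$. Apply Hoeffding's inequality to the products $Z_{ij}Z_{ij'}$ with $x=2A^2\sqrt{L/n}$. The union bound over all pairs is $2p^2e^{-2L}\to0$, so by (A.1),

$$\max_{j,j'}|\langle\boldsymbol z_j,\boldsymbol z_{j'}\rangle_n-\Sigma_{jj'}|=O_P\big(A^2\sqrt{L/n}\big)=o_P(n^{-a}). \tag{A.5}$$

A sparse unit vector has $\|\boldsymbol v\|_1^2\le m=O(n^a)$. Uniformly over such vectors, (A.4) gives $\|\widetilde{\mathbf X}\boldsymbol v-\mathbf Z\boldsymbol v\|_n=o_P(1)$, and (A.5) gives $\|\mathbf Z\boldsymbol v\|_n^2=\boldsymbol v^{\mathrm T}\Sigma\boldsymbol v+o_P(1)$. The claim now follows from (C1). □

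**Lemma A.3:** *With probability tending to one, for every $0\le k<\min(k_{\min},K_n)$,*

$$\widehat\sigma_k^2-\widehat\sigma_{k+1}^2\ge\tau_{\min}^2\beta_{\min}^2/\tau_{\max}. \tag{A.6}$$

**Proof:** We first bound the noise. Write $\widetilde{\boldsymbol Y}=\widetilde{\mathbf X}\boldsymbol\beta+\boldsymbol\varepsilon+\boldsymbol d$, so that $\|\boldsymbol d\|_n\le(1+\|\boldsymbol\beta\|_1)\delta$ by (2). By (C1), (2) and (C6),

$$2\tau_{\min}\|\boldsymbol\beta\|_2^2\le\boldsymbol\beta^{\mathrm T}\Sigma\boldsymbol\beta\le\mathrm EY_i^{*2}=O(1).$$

Hence $\|\boldsymbol\beta\|_1\le\sqrt{p_0}\,\|\boldsymbol\beta\|_2=O(n^{\xi_0/2})$, and Lemma A.1 gives $\|\boldsymbol d\|_n=o_P(n^{-\xi_{\min}})$.

Given the covariates, $\langle\widetilde{\boldsymbol x}_j,\boldsymbol\varepsilon\rangle_n$ is normal with mean zero and variance $\sigma^2\|\widetilde{\boldsymbol x}_j\|_n^2/n$. The normal tail bound, Lemma A.2 and (A.1) give

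$$\sqrt m\,\max_j|\langle\widetilde{\boldsymbol x}_j,\boldsymbol\varepsilon\rangle_n|=O_P\big(\sqrt{mL/n}\big)=o_P(n^{-a}).$$

Both bounds are $o_P(\beta_{\min})$ by (C2). So, with probability tending to one, (A.2) holds and every sparse $\boldsymbol v$ satisfies

$$|\langle\widetilde{\mathbf X}\boldsymbol v,\boldsymbol\varepsilon+\boldsymbol d\rangle_n|\le\Big(\sqrt m\,\max_j|\langle\widetilde{\boldsymbol x}_j,\boldsymbol\varepsilon\rangle_n|+\sqrt{\tau_{\max}}\,\|\boldsymbol d\|_n\Big)\|\boldsymbol v\|_2\le\tfrac12\tau_{\min}\beta_{\min}\|\boldsymbol v\|_2. \tag{A.7}$$

On this event the rest of the argument is deterministic. Fix $k<\min(k_{\min},K_n)$. Let $\widehat{\boldsymbol\beta}$ be the least squares coefficient vector on $\mathcal M_k$, extended by zeros, and put

$$\boldsymbol v=\boldsymbol\beta-\widehat{\boldsymbol\beta},\qquad \mathcal D=\mathcal M_{\mathcal T}\setminus\mathcal M_k\ne\emptyset,\qquad \rho=\max_{j\notin\mathcal M_k}|\langle\widetilde{\boldsymbol x}_j,\boldsymbol r_k\rangle_n|.$$

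The vector $\boldsymbol v$ is supported on $\mathcal M_k\cup\mathcal D$ and equals $\boldsymbol\beta$ on $\mathcal D$. It is therefore sparse, with $\|\boldsymbol v\|_2\ge\beta_{\min}$. Also $\boldsymbol r_k=\widetilde{\mathbf X}\boldsymbol v+\boldsymbol\varepsilon+\boldsymbol d$, and $\boldsymbol r_k$ is orthogonal to the selected columns. Hence

$$\tau_{\min}\|\boldsymbol v\|_2^2\le\langle\widetilde{\mathbf X}\boldsymbol v,\boldsymbol r_k\rangle_n=\sum_{j\in\mathcal D}\beta_j\langle\widetilde{\boldsymbol x}_j,\boldsymbol r_k\rangle_n\le\rho\sum_{j\in\mathcal D}\frac{\beta_j^2}{\beta_{\min}}\le\frac{\rho\,\|\boldsymbol v\|_2^2}{\beta_{\min}},$$

where the first inequality uses (A.2) and (A.7). Thus $\rho\ge\tau_{\min}\beta_{\min}$.

The index $j$ chosen in [S2] attains $\rho$, and a full refit does at least as well as adjusting its coefficient alone. Therefore

$$\widehat\sigma_{k+1}^2\le\min_{s\in\mathbb R}\|\boldsymbol r_k-s\widetilde{\boldsymbol x}_j\|_n^2=\widehat\sigma_k^2-\frac{\rho^2}{\|\widetilde{\boldsymbol x}_j\|_n^2}\le\widehat\sigma_k^2-\frac{\tau_{\min}^2\beta_{\min}^2}{\tau_{\max}}.\qquad\square$$

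### Appendix 2. Proof of Theorem 3.1

Let $V=1+\sup_n\mathrm EY_i^{*2}$, which is finite by (C6), and put $C_0=V\tau_{\max}/\tau_{\min}^2$. By Lemma A.1 and Chebyshev's inequality, $\widehat\sigma_0^2=\|\widetilde{\boldsymbol Y}\|_n^2\le V$ with probability tending to one. Intersect this event with that of Lemma A.3, and sum (A.6) over $0\le k<\min(k_{\min},K_n)$. The left sides add up to at most $V$, so

$$\min(k_{\min},K_n)\le C_0\beta_{\min}^{-2}\le C_0\nu_{\boldsymbol\beta}^{-2}n^{2\xi_{\min}}.$$

Since $\xi_0>0$, the last quantity is smaller than $K_n$ for large $n$. Hence $k_{\min}\le C_0\beta_{\min}^{-2}<K_n$, which proves both assertions. □

### Appendix 3. Proof of Theorem 3.2

Work on the event of Appendix 2. For $k<k_{\min}$ we have $0<\widehat\sigma_k^2\le V$. By (A.6) and the inequality $-\ln x\ge1-x$,

$$\mathrm{EBIC}(\mathcal M_k)-\mathrm{EBIC}(\mathcal M_{k+1})\ge\frac{\beta_{\min}^2}{C_0}-\frac{\ln n+2\eta\ln p}{n}.$$

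The right side is positive for large $n$, because $\xi+2\xi_{\min}<1$. Thus EBIC decreases strictly up to step $k_{\min}$, and every minimiser satisfies $\widehat k\ge k_{\min}$. □

### Appendix 4. The weight condition

*Condition (C5) implies that $U$ is bounded.* Let $E_n$ be the event in (C5), with $n$ large. On $E_n$, the weights $w_{il}$ with $|U_l-U_i|\le c_n$ sum to at least $1/2$. So every $U_i$ has at least $N_n=n^{4/5}/(2C)$ sample points within distance $c_n$.

Put $q_n=\inf\{u:\Pr(U>u)\le1/n\}$. The event $\max_iU_i\ge q_{2n}$ has probability at least $1-e^{-1/2}$. By Markov's inequality, fewer than $N_n$ sample points exceed $q_n$, with probability at least $1-1/N_n$. For large $n$, these two events and $E_n$ have a common outcome. At that outcome some $U_l\le q_n$ lies within $c_n$ of $\max_iU_i$, so $q_{2n}-q_n\le c_n$. Summing over powers of two gives $\sup_nq_n<\infty$. Thus $U$ is bounded above, and by symmetry it is bounded below. □

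The two remaining observations support Section 4 and are not used in proving the theorems.

*Condition (C5) fails if $U$ has a bounded density.* The expected number of sample points within $c_n$ of $U_1$ is then $O(nc_n)=o(N_n)$. Hence $\Pr(E_n)\to0$. □

*Condition (3) holds in the simulation design of Li et al. (2017).* There $U$ is uniform on $[0,1]$, $K(z)=0.75(1-z^2)_+$, and $h=1.5\widehat\sigma_Un^{-1/5}$ with $\widehat\sigma_U$ the sample standard deviation of $U$. The empirical distribution function is uniformly within $O_P(n^{-1/2})$ of the true one. Integration by parts therefore gives, uniformly in $u\in[0,1]$,

$$\frac{S_{nr}(u)}{nh^r}=\mu_r(u)+O_P(n^{-3/10}),\qquad \mu_r(u)=\int_{-u/h}^{(1-u)/h}z^rK(z)\,dz,\qquad r=0,1,2.$$

For $h\le1/2$ the range of integration contains $[0,1]$ or $[-1,0]$, so $\mu_0\mu_2-\mu_1^2$ is bounded away from zero. Consequently, with probability tending to one, $|w_l(u)|\le C'/(nh)$ for all $l$ and $u$, where $C'$ is a constant. The weight vanishes when $|U_l-u|>h$. With probability tending to one, every interval of length $2h$ contains at most $3nh$ sample points. Both bounds in (3) follow. □
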